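# Tight Limits of Irrevocable Participation in Federated Learning with Non-Monotonic Network Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model trading and sharing framework of Li, Luo, Huang and Luo, clients either join federated training or buy the trained model, and an extra participant can make the model worse. Their SWAN mechanism targets the optimal coalition using the types of all clients. We determine how much of this optimum survives when types are independent draws from known priors and each of $N$ clients must commit before later types are known. If a fully informed platform can meet an error requirement above the client variance with probability $\pi^*$, the best worst-case success probability is exactly $1-(1-\pi^*)^{1/\lceil N/2\rceil}$. We then study social welfare under low data heterogeneity and no error requirement. With free participation and utility of elasticity at most $\alpha\ge2$ in model precision, the worst-case loss factor over all population sizes is $\Theta(\sqrt\alpha\ln\alpha)$. With costly participation and utility linear in precision, it is $(1+o(1))\ln N/\ln\ln N$, and it is exactly $N$ if clients move simultaneously. The lower bounds allow arbitrary prices, rewards and subsidies. Data-size cutoffs and posted rewards match them.

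## I. Introduction

In federated learning (FL), the value of a participant depends on who else participates. A client with little data may improve a weak coalition and damage a strong one. Li *et al.* [1], extending [2], quantify these **non-monotonic network effects**. They propose a Model Trading and Sharing (MoTS) framework, in which each client abstains, joins training, or buys the model. They also design a mechanism, SWAN, to maximize social welfare subject to an application's error requirement.

SWAN is motivated by clients who lack information about one another. Its price and rewards, however, are computed from the number of clients of every type, so the platform must know the whole population before anyone acts. A platform with open enrollment has only a forecast. It must accept or turn away a client without knowing whether later arrivals will make that client useful or harmful.

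**Key Question.** *How much of SWAN's guarantee can any mechanism retain when clients must commit before the population is known?*

We answer this question for independent client types, with matching upper and lower bounds in three settings. In each of them the loss disappears if all data sizes are equal, which makes the network effects monotonic. The upper bounds replace the network effect by an additive score with one parameter. The lower bounds construct many coalitions that look equally promising but cannot be combined.

Our contributions are the following.

- *Exact Reliability Frontier:* Suppose the error requirement exceeds the client variance and some coalition meets it with probability $\pi^*$. Then a single data-size cutoff meets it with probability at least $1-(1-\pi^*)^{1/\lceil N/2\rceil}$. No sequential mechanism guarantees more, for any $N$ and $\pi^*$ (Theorem 1).

- *Tight Welfare Loss with Free Participation:* Under low data heterogeneity and no error requirement, utilities of elasticity at most $\alpha\ge2$ have worst-case loss $\Theta(\sqrt\alpha\ln\alpha)$. The upper bound does not depend on $N$. The lower bound uses $2\lceil\alpha\rceil$ clients and a distribution of data sizes under which collaboration has no effect on the law of the error (Theorem 2).

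- *Sharp Welfare Loss with Costly Participation:* Again under low heterogeneity and no error requirement, utility linear in precision has worst-case loss $(1+o(1))\ln N/\ln\ln N$, even for identically distributed clients. Posted rewards attain this without a deficit and without observing costs. For simultaneous moves the loss is exactly $N$ (Theorem 3). Every other convex utility that vanishes at zero has unbounded loss (Proposition 1).

Section II discusses earlier work and Section III gives the model. Section IV states the results, Section V illustrates them, and Section VI concludes. The appendices contain the proofs.

## II. Related Works

**Mechanism Design and Network Effects in FL.** Hu *et al.* [3] study participation dynamics when a larger coalition is more useful. Donahue and Kleinberg [4] and Hasan [5] study stable and optimal coalitions when an entrant can hurt the existing members. Alkarmi *et al.* [6] implement optimal contributions in Nash equilibrium and also consider harmful data. These works, like [1], concern equilibria in a given population and do not bound the loss from committing before that population is known. Deng *et al.* [7] give online procurement mechanisms with no deficit. They assume a monotone submodular value function, which excludes the model of [1].

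**Prophet Inequalities.** A sequential rule that selects one of several independent nonnegative rewards can earn half of the expected maximum, and a threshold suffices [8]. For downward-closed constraints, Babaioff *et al.* [9] give an $\Omega(\log N/\log\log N)$ lower bound using mutually exclusive groups. Rubinstein [10] gives polylogarithmic upper bounds for such constraints. He also shows that the ratio is $\Theta(N)$ for arbitrary set systems, by letting uninformative items arrive first. Goyal *et al.* [11] study a different non-monotone objective, from assortment selection. Broder *et al.* [12] analyze hiring rules that compare each arrival with the current average, much like the admission test in [1, Theorem 1].

We borrow the arrival order of [10] in Theorems 1 and 2. In Theorem 3 we borrow the exclusive groups of [9] and the separate treatment of large and small values used in [10]. The lower bounds in those papers are free to choose the set system. Here a single error formula fixes every interaction between clients, and our tight rates depend on that formula.

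## III. System Model and Problem Formulation

### A. Federated Learning with Heterogeneous Clients

There are $N\ge2$ clients. The type of client $n$ consists of a data size $D_n>0$, treated as a real number, and a participation cost $C_n\ge0$. Types are independent across clients, with known priors that may differ.

Let $d$ be the feature dimension, $\gamma^2>0$ the data variance, and $\sigma^2\ge0$ the client variance. The generalization error of a nonempty coalition $S$ in [1] can be written as

$$\varepsilon(S)=\sigma^2+\frac{a(S)}{|S|^2},\qquad a_n=\frac{d\gamma^2}{D_n}-\sigma^2,\qquad a(S)=\sum_{n\in S}a_n. \tag{1}$$

We say that heterogeneity is *low* if $a_n>0$ for all types. This always holds when $\sigma^2=0$. Every positive value of $a_n$ corresponds to some data size, so we describe instances through the $a_n$. All our hard instances have low heterogeneity.

Under low heterogeneity, define the *precision* of $S$ by

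$$Q(S)=\frac1{\varepsilon(S)-\sigma^2}=\frac{|S|^2}{a(S)},\qquad Q(\emptyset)=0.$$

Each client values the model at $U(\varepsilon)\ge0$, where $U$ is nonincreasing. We write $u(q)=U(\sigma^2+1/q)$ and $u(0)=0$. The curvature assumption $(\varepsilon-\sigma^2)U''+2U'\ge0$ of [1] says exactly that $u$ is convex on $(0,\infty)$.

### B. The MoTS Framework with Irrevocable Participation

Each client abstains, joins, or buys. Buyers pay a price and participants receive rewards, which may be negative. The model is trained by the set $S$ of all clients who join. Transfers cancel in social welfare, so welfare is at most

$$W(S)=N\,U(\varepsilon(S))-\sum_{n\in S}C_n,\qquad W(\emptyset)=0,$$

with equality when nobody abstains.

**Definition 1 (Sequential and Simultaneous Mechanisms).** In a *sequential* mechanism, clients act once each, in an order that the platform does not control. A client's action may depend on its own type, the types of earlier clients, and a shared random seed independent of the types. In a *simultaneous* mechanism, it may depend only on its own type and the seed.

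The order is fixed and known unless stated otherwise. Definition 1 restricts only information. Our lower bounds therefore apply to every equilibrium of every schedule of prices and rewards, including schedules that depend on the final error or use outside subsidies.

### C. Problem Formulation

We compare with the full-information optimum that SWAN is designed to reach. For an error requirement $\varepsilon_{\rm req}$, let

$$\pi^*=\Pr[\varepsilon(S)\le\varepsilon_{\rm req}\text{ for some }S\ne\emptyset].$$

When there is no requirement, let $\mathrm{OPT}=\mathbb E\max_S W(S)$, which we assume is finite.

**Problem 1.** Over all independent priors and arrival orders, determine the success probability that can be guaranteed given $\pi^*$. Also determine the worst-case *loss*, meaning the ratio of $\mathrm{OPT}$ to the expected welfare of the best mechanism.

## IV. Mechanism Design with Irrevocable Participation

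We first describe the mechanisms used in the upper bounds. We then treat error requirements, free participation and costly participation in turn.

### A. Cutoffs and Posted Bonuses

**An Additive Score for Network Effects.** For $t\ge0$, let $\beta_t(a)=2t-t^2a$. Under low heterogeneity, expanding the square shows that every nonempty $S$ satisfies

$$\sum_{n\in S}\beta_t(a_n)=Q(S)\Big[1-\Big(1-\frac t{t_S}\Big)^2\Big],\qquad t_S=\frac{|S|}{a(S)}. \tag{2}$$

The total score therefore never exceeds the precision, and it equals the precision at $t=t_S$.

**Mechanism (Cutoffs and Posted Bonuses).** The platform verifies each data size on arrival. It sets the price to $U(\varepsilon)$ and the reward to a bonus minus $U(\varepsilon)$. The bonus takes one of three forms.

1. *Cutoff.* Clients with $a_n<\theta$, or alternatively $a_n\le\theta$, are offered the bonus $C_n$. The others are offered a negative bonus.
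2. *Uniform bonus.* Every client is offered $\beta_t(a_n)$.
3. *First-come bonus.* Clients are offered $1/a_n-\nu$ until one joins, and a negative bonus afterwards.

A buyer's payoff is zero, and a participant's payoff is its bonus minus its cost. It is thus a dominant strategy to join if the bonus covers the cost and to buy otherwise. We assume that ties follow the platform's recommendation.

A cutoff is a minimum data size. Like SWAN, it uses observed costs, and it may need a subsidy when costs are positive. The two posted bonuses do not use realized costs.

### B. Meeting an Application's Error Requirement

**Example 1 (Three Clients).** Let $\sigma^2=0$, $d\gamma^2=1$ and $\varepsilon_{\rm req}=1/300$. Let $D_2=95$, and let $D_1\in\{290,300\}$ and $D_3\in\{55,65\}$ be uniform. The coalition $\{1\}$ meets the requirement exactly when $D_1=300$. The coalition $\{1,2,3\}$ does so exactly when $D_3=65$, and no other coalition ever does. Thus $\pi^*=3/4$. If client 2 acts first, its action rules out one of the two coalitions, so the success probability is at most $1/2$.

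**The Exact Frontier.** This example is a worst case for three clients.

**Theorem 1.** *Let $\sigma^2<\varepsilon_{\rm req}<\infty$, and put*

$$\rho=1-(1-\pi^*)^{1/\lceil N/2\rceil}.$$

*(i) For all independent priors, some cutoff meets the requirement with probability at least $\rho$.*

*(ii) For every $N$ and $\pi^*\in[0,1]$, there are independent priors, each on at most two points, and an arrival order for which no sequential mechanism succeeds with probability above $\rho$.*

*(iii) If those clients instead arrive in a uniformly random order that is not revealed in advance, no sequential mechanism succeeds with probability above $(5+\log_{4/3}N)\rho$.*

The proof is in Appendix A. Since $\rho\ge\pi^*/\lceil N/2\rceil$, with asymptotic equality as $\pi^*\to0$, the worst ratio of success probabilities is exactly $\lceil N/2\rceil$. A cutoff is simultaneous, so observing earlier clients gives no advantage in the worst case.

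The remaining case $\varepsilon_{\rm req}\le\sigma^2$ involves no loss for sequential mechanisms. If $S$ meets such a requirement, then $\min_{n\in S}a_n\le(\varepsilon_{\rm req}-\sigma^2)|S|\le\varepsilon_{\rm req}-\sigma^2$. Some client therefore meets it alone, and the platform can wait for that client.

### C. Social Welfare with Free Participation

With zero costs, maximizing welfare means minimizing error. We say that $u$ has *elasticity at most $\alpha$* if $u(\lambda q)\le\lambda^\alpha u(q)$ for all $\lambda\ge1$. This includes $U\propto\varepsilon^{-\alpha}$ for every $\sigma^2$. The experiments in [1] use this family with $\alpha=16$.

**Theorem 2.** *Assume low heterogeneity, zero costs and no error requirement. There are absolute constants $c_1,c_2>0$ such that the following hold for all $\alpha\ge2$.*

*(i) If $u$ has elasticity at most $\alpha$, then for every $N$ and all independent priors, some cutoff has expected welfare at least $\mathrm{OPT}/(c_1\sqrt\alpha\ln\alpha)$.*

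*(ii) For $u(q)=q^\alpha$, there are $N=2\lceil\alpha\rceil$ independent clients and an arrival order for which every sequential mechanism has expected welfare at most $\mathrm{OPT}/(c_2\sqrt\alpha\ln\alpha)$, with $\mathrm{OPT}>0$.*

The proofs are in Appendices B and C.

**Origin of the Rate.** By (2), a relative error of $1/\sqrt\alpha$ in $t$ loses only a constant factor of utility. About $\sqrt\alpha$ cutoffs therefore cover each doubling of the data size. Independence implies that only $O(\ln\alpha)$ doublings need to be covered in this way.

Part (i) also applies to the softened requirement $u(q)=\min\{1,(q/q_{\rm req})^\alpha\}$. Softening the requirement in this way removes the dependence on $N$ found in Theorem 1.

**The Hard Population.** Each late client is occasionally active, and then $a_n$ follows a Lévy distribution. A sum of $K$ independent Lévy variables has the law of $K^2$ times one of them. By (1), every fixed nonempty set of active clients then has the same error distribution, whatever its size.

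The early clients are deterministic. They are calibrated so that the same bound on expected welfare holds however many of them join. In hindsight, however, the best number depends sharply on how many late clients are active.

### D. Social Welfare with Costly Participation

**Which Utilities Admit a Guarantee.** Among convex utilities that vanish at zero, only the linear ones have finite loss.

**Proposition 1.** *Let $u$ be convex on $[0,\infty)$ and not linear, with $u(0)=0$. There are two independent clients, with low heterogeneity and no error requirement, for which $\mathrm{OPT}>0$ but no sequential mechanism has positive expected welfare.*

This failure comes from increasing returns and occurs even with equal data sizes. With linear $u$ and equal data sizes, welfare is additive and there is no loss. The linear case therefore isolates the effect of unequal data sizes.

**Theorem 3.** *Assume low heterogeneity, no error requirement, arbitrary nonnegative costs, and $U(\varepsilon)\propto1/(\varepsilon-\sigma^2)$. Below, $o(1)$ depends only on $N$ and vanishes as $N\to\infty$.*

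*(i) For all independent priors and every order, a uniform or first-come bonus has loss at most $(1+o(1))\ln N/\ln\ln N$. It never runs a deficit.*

*(ii) For some i.i.d. prior, with costs increasing in data size, every sequential mechanism has loss at least $(1-o(1))\ln N/\ln\ln N$. This holds even if the platform may discard participants after their costs are sunk.*

*(iii) The worst-case loss of simultaneous mechanisms is exactly $N$.*

Appendix D proves Proposition 1 and Theorem 3. In contrast to Theorems 1 and 2, observing earlier actions now matters greatly. The only fact that the mechanism in (i) uses is whether anyone has joined yet.

## V. Numerical Illustration

Table I evaluates the frontier of Theorem 1. The entries come from the formula and are not measurements.

**Table I. Best guaranteed probability of meeting the error requirement.**

| | $N=4$ | $N=20$ | $N=100$ | $N=1000$ |
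|---|---|---|---|---|
| $\pi^*=0.5$ | 0.293 | 0.067 | 0.014 | 0.001 |
| $\pi^*=0.9$ | 0.684 | 0.206 | 0.045 | 0.005 |
| $\pi^*=0.99$ | 0.900 | 0.369 | 0.088 | 0.009 |

**Observation 1 (Loss in Small Populations).** With 20 clients, the size of the testbed in [1], a requirement that is feasible with probability $0.99$ may be met with probability below $0.37$ by every sequential mechanism.

These are worst-case statements. The hard instances use exponentially small gaps in Theorem 1, rare events in Theorem 2, and thin margins between value and cost in Theorem 3. We have not optimized the constants in Theorem 2 and make no numerical claim for $\alpha=16$.

## VI. Conclusion

We determined how far the guarantee of SWAN extends to independent clients who must commit before the population is known. The frontier for error requirements is exact. Under low heterogeneity and no error requirement, the welfare loss is tight up to constants for free participation, and tight in its leading constant for costly participation with linear utility. Richer prices and rewards cannot reduce these losses. A platform must change the protocol to avoid them, for example by collecting verified types before admitting anyone.

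It remains open how Theorems 1 and 2 change for identically distributed clients, or when the platform chooses the order.

## Appendix A. Proof of Theorem 1

Let $m=\lceil N/2\rceil$ and $b_n=a_n/(\varepsilon_{\rm req}-\sigma^2)$. Call $S$ *feasible* if it meets the requirement. By (1), this means that $S\ne\emptyset$ and $b(S)\le|S|^2$.

**Part (i).** For each of the $m$ values $k\in\{1,3,\dots,2m-1\}$, define a cutoff coalition and an event:

$$S_k=\{n:b_n<2k+1\},\qquad E_k=\Big\{\sum_n(2k+1-b_n)^+\ge k(k+1)\Big\}.$$

Every integer $K$ satisfies $(K-k)(K-k-1)\ge0$. Equivalently,

$$(2k+1)K-k(k+1)\le K^2,$$

with equality for $K\in\{k,k+1\}$.

On $E_k$, the set $S_k$ is nonempty and $b(S_k)\le(2k+1)|S_k|-k(k+1)\le|S_k|^2$. Hence $S_k$ is feasible.

Conversely, any feasible $S$ has $|S|\in\{k,k+1\}$ for one of our values of $k$. Then

$$\sum_n(2k+1-b_n)^+\ge(2k+1)|S|-|S|^2=k(k+1),$$

so $E_k$ occurs. Therefore $\pi^*=\Pr[\bigcup_kE_k]$.

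Each complement $E_k^c$ is an increasing event in the independent variables $b_n$. Harris's inequality [13], [14] states that the probability of an intersection of such events is at least the product of their probabilities. Thus

$$1-\pi^*\ge\prod_k(1-\Pr[E_k])\ge\big(1-\max_k\Pr[E_k]\big)^m,$$

and $\Pr[E_k]\ge\rho$ for some $k$.

**Part (ii).** Set

$$b_n=2n-1+2^{\,n-N-1}\xi_n.$$

For even $n$, let $\xi_n=1$. For odd $n$, independently let $\xi_n=-1$ with probability $\rho$ and $\xi_n=1$ otherwise. The perturbations have total absolute value below 1.

A set of size $K$ other than $\{1,\dots,K\}$ has $\sum(2n-1)\ge K^2+2$, so it is infeasible. For the set $\{1,\dots,K\}$, the unperturbed sum is $K^2$, and the last perturbation exceeds all earlier ones combined. This set is therefore feasible exactly when $\xi_K=-1$. There are $m$ odd indices, so a feasible set exists with probability $1-(1-\rho)^m=\pi^*$.

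Let the even clients act first, and fix the seed. Their actions are then determined, and they are consistent with the final coalition $\{1,\dots,K\}$ for at most one odd $K$. Success requires $\xi_K=-1$, which has probability $\rho$.

**Part (iii).** Call a client who has not yet acted *live* if its index exceeds that of every client who has joined and is below that of every client who has declined to join. The live set only shrinks.

Success with $\{1,\dots,K\}$ requires that client $K$ be live on arrival and have $\xi_K=-1$. The arriving client's $\xi$ is independent of the history. The success probability is thus at most $\rho$ times the expected number of live arrivals.

When $s$ clients are live, a live arrival has a uniform position $i$ among them. Whatever it does, at most $\max\{i-1,s-i\}$ clients remain live, and this has mean at most $3s/4$. By induction and Markov's inequality, more than $j$ live arrivals occur with probability at most $\min\{1,N(3/4)^j\}$. The sum over $j\ge0$ is at most $5+\log_{4/3}N$. ∎

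## Appendix B. Proof of Theorem 2(i)

We drop the common factor $N$ from welfare. Let $V$ be the supremum of $\mathbb E\,u(Q)$ over cutoffs. For $t>0$, put

$$Z(t)=\sum_n\beta_t(a_n)^+,\qquad S_t=\{n:a_n<2/t\}.$$

By (2), $Z(t)\le Q(S_t)$, so $\mathbb E\,u(Z(t))\le V$.

Let $S^*$ maximize $Q$, and write $Q^*=Q(S^*)$ and $t^*=t_{S^*}$. Then $Z(t^*)\ge Q^*$ by (2), so $Q(S_{t^*})=Q^*$.

Let $\mu$ be a median of $\max_n1/a_n$, and define

$$t_j=\frac{\mu}{4\alpha^2}\,(1+\alpha^{-1/2})^j,\qquad j\in\mathbb Z.$$

If $t_j\le t^*<t_{j+1}$, then (2) gives $Z(t_j)\ge(1-1/\alpha)Q^*$. Since $(1-1/\alpha)^{-\alpha}\le4$, it follows that

$$u(Q^*)\le4\,u(Z(t_j)). \tag{3}$$

We bound the contributions of three ranges of $t^*$ to $\mathbb E\,u(Q^*)$.

**Large values: $t^*\ge2\mu$.** Here $S_{t^*}\subseteq T:=\{n:a_n<1/\mu\}$. For a fixed set $S$, the event that no client outside $S$ belongs to $T$ is independent of the types in $S$. Its probability is at least $\Pr[T=\emptyset]\ge1/2$. The contribution is therefore at most

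$$\sum_S\mathbb E\big[u(Q(S))\mathbf 1_{S\subseteq T}\big]\le2\sum_S\mathbb E\big[u(Q(S))\mathbf 1_{S=T}\big]\le2V.$$

**Middle values: $t_0\le t^*<2\mu$.** This range contains $O(\sqrt\alpha\ln\alpha)$ grid points. By (3), each contributes at most $4V$.

**Small values: $t^*<t_0$.** Let $M=\max\{\mu,\max_{0\le t\le t_0}\mathbb EZ(t)\}$. The inner maximum exists by continuity. We first show that

$$u(M)\le8V. \tag{4}$$

If $M=\mu$, the cutoff $a_n\le1/\mu$ admits someone with probability at least $1/2$, and its precision is then at least $\mu$. This gives (4).

Otherwise $\mathbb EZ(t)=M$ for some $t\le t_0$. The summands of $Z(t)$ are independent and lie in $[0,2t]$, so its variance is at most $2tM$. Chebyshev's inequality gives

$$\Pr[Z(t)<(1-1/\alpha)M]\le2t\alpha^2/M\le1/2.$$

Hence $V\ge\frac12u((1-1/\alpha)M)\ge u(M)/8$, which proves (4).

For $j<0$, set $s_j=t_0/t_j\ge1+|j|/\sqrt\alpha$ and $Y_j=\alpha(Z(t_j)/M-1)$. Each summand $X$ of $s_j\alpha Z(t_j)/M$ lies in $[0,1/(2\alpha)]$, so $e^X\le1+(1+\frac1{2\alpha})X$. The means of these summands total at most $s_j\alpha$. Independence then gives $\mathbb Ee^{s_jY_j}\le e^{s_j/2}$.

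By the elasticity bound and $s_j\ge1$,

$$u(Z(t_j))\le u(M)\max\{1,e^{Y_j}\}\le u(M)\big(e+e^{1+s_j(Y_j-1)}\big).$$

Consequently,

$$\mathbb E\sup_{j<0}u(Z(t_j))\le u(M)\Big(e+\sum_{j<0}e^{1-s_j/2}\Big)=O(\sqrt\alpha)\,V.$$

By (3), this range contributes $O(\sqrt\alpha)V$.

Adding the three ranges yields $\mathbb E\,u(Q^*)=O(\sqrt\alpha\ln\alpha)V$. ∎

## Appendix C. Proof of Theorem 2(ii)

Bounded values of $\alpha$ are covered by decreasing $c_2$, so we take $\alpha$ large. Asymptotic notation refers to $\alpha\to\infty$ and is uniform in the indices $j,k,K$. We again drop the factor $N$ from welfare.

### A. The Instance

Let $L=\lceil\alpha\rceil$ and $N=2L$. There are $L$ early clients followed by $L$ late clients.

**Late clients.** Let $G$ have density $e^{-g}/\sqrt{\pi g}$ on $g>0$. We use the standard transforms

$$\mathbb Ee^{sG}=(1-s)^{-1/2}\quad(s<1),\qquad\mathbb Ee^{-s/G}=e^{-2\sqrt s}\quad(s\ge0). \tag{5}$$

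Each late client is independently *active* with probability $1/(L+1)$. For an active client, $a_n$ is an independent copy of $1/G$. For an inactive client, $a_n=N^2$. By (5), the values $a_n$ of $K$ active clients have a sum distributed as $K^2/G$.

**Early clients.** Define

$$\phi_K(k,x)=\mathbb E\Big[\Big(\frac{(k+K)^2}{x+K^2/G}\Big)^{\alpha}\Big],\qquad w_K=\binom LKL^{-K},\qquad\Phi=\sum_{K=0}^Lw_K\phi_K,$$

with $\phi_0(0,0)=0$. Let $\Lambda=\alpha^\alpha e^{-\alpha/2}$.

By the Cauchy–Schwarz inequality, $(k+K)^2/(k^2/q+K^2/G)\le q+G$. Also $\sum_Kw_K\le e$. Applying $z^\alpha\le(\alpha/s)^\alpha e^{sz-\alpha}$ with $s=1-1/\alpha$, and then (5), we get

$$\Phi(k,k^2/q)\le e\,\mathbb E(q+G)^\alpha\le4e\sqrt\alpha\,\Lambda\,e^{q-\alpha/2}. \tag{6}$$

The same calculation with $q=0$ gives $\Phi(0,0)\le e\,\mathbb EG^\alpha\le\Lambda$.

For $k\ge1$, the function $\Phi(k,\cdot)$ decreases continuously and strictly from $\infty$ to $0$. Define $x_k$ by

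$$\Phi(k,x_k)=\Lambda,\qquad\text{and let }x_0=0.$$

Since $\Phi$ is strictly increasing in $k$, so is $x_k$. The map $(v,x)\mapsto(v^2/x)^\alpha$, extended by zero at the origin, is jointly convex. Hence $\Phi$ is jointly convex, and $\Phi(k,(x_{k-1}+x_{k+1})/2)\le\Lambda$. It follows that $2x_k\le x_{k-1}+x_{k+1}$.

Give early client $k$ the deterministic value $a_k=x_k-x_{k-1}$. These values are positive and nondecreasing. Any $k$ early clients therefore have total at least $x_k$, and the first $k$ have total exactly $x_k$.

### B. Comparing the Mechanism with the Optimum

Fix the seed of a sequential mechanism. The early participants are then determined; let $k$ be their number. A coalition with an inactive client has $Q\le1$. Every other possible final coalition consists of the early participants and a set $T$ of active clients. Summing over all sets $T$ of late clients gives

$$\mathbb EQ^\alpha\le1+\sum_T(L+1)^{-|T|}\phi_{|T|}(k,x_k)\le1+\Phi(k,x_k)\le2\Lambda. \tag{7}$$

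Summing this bound over $k$ also shows that $\mathrm{OPT}$ is finite.

For $1\le k\le L$, the numbers

$$P_k(K)=w_K\phi_K(k,x_k)/\Lambda$$

form a probability distribution on $\{0,\dots,L\}$. Exactly $K$ clients are active with probability $w_K(1+1/L)^{-L}\ge w_K/e$. A fully informed platform can take all active clients and choose $k$ after seeing $K$. Therefore

$$\mathrm{OPT}\ge\frac\Lambda e\sum_{K}\max_{1\le k\le L}P_k(K). \tag{8}$$

The last sum is the Shtarkov sum of the family $(P_k)$, familiar from universal coding [15].

**Lemma 1.** *For every integer $j\in[\alpha^{0.6},\alpha^{0.9}]$, some $k\le L$ has $P_k(j)=\Omega(\sqrt\alpha/j)$.*

Summing Lemma 1 over $j$ in (8) gives $\mathrm{OPT}=\Omega(\Lambda\sqrt\alpha\ln\alpha)$. Together with (7), this proves the theorem.

### C. Proof of Lemma 1

**Step 1: the size of $x_k$.** Let $y_k=4\alpha x_k/k^2$. We show that

$$y_k=8+o(1)\quad(1\le k\le4\alpha^{0.9}),\qquad|y_{k+1}-y_k|=O(1/k)\quad(1\le k\le2\alpha^{0.9}). \tag{9}$$

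Fix $\delta\in(0,1)$. For $q=(1-\delta)\alpha/2$, inequality (6) gives $\Phi(k,k^2/q)<\Lambda$.

For $q=(1+\delta)\alpha/2$, keep only the term $K=k$ and the event $G\ge\alpha/2$. We have $w_k\ge L^{-k}=e^{-o(\alpha)}$ and $\Pr[G\ge\alpha/2]=e^{-\alpha/2-o(\alpha)}$. Hence

$$\Phi(k,k^2/q)\ge\Lambda\,e^{-o(\alpha)}\Big(\frac{2+2\delta}{2+\delta}\Big)^\alpha>\Lambda.$$

Thus $8/(1+\delta)<y_k<8/(1-\delta)$ for large $\alpha$, which is the first claim. By convexity, $0\le x_{k+1}-x_k\le(x_{2k}-x_k)/k=O(k/\alpha)$, which gives the second.

**Step 2: the slope of $\ln P_k$.** Take $k\le2\alpha^{0.9}$ and write $x=x_k$. The Gamma integral and (5) give, for real $K\ge0$,

$$\phi_K(k,x)=\frac{2(k+K)^{2\alpha}}{\Gamma(\alpha)}\int_0^\infty t^{2\alpha-1}e^{-xt^2-2Kt}\,dt.$$

Regard $t$ as a random variable with density proportional to the integrand, and let $\tau$ be its mean. Then $\partial_K\ln\phi_K=2\alpha/(k+K)-2\tau$. Integration by parts gives the two identities

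$$x\,\mathbb Et^2+K\tau=\alpha,\qquad1=\operatorname{Cov}\big(t,\;2xt-(2\alpha-1)/t\big).$$

Since $-1/t$ increases with $t$, the second identity implies $2x\operatorname{Var}t\le1$. The first then gives $\alpha-\frac12\le x\tau^2+K\tau\le\alpha$.

Let $\bar\tau=2\alpha/(K+\sqrt{K^2+4\alpha x})$ be the positive root of $x\bar\tau^2+K\bar\tau=\alpha$. Then $\tau\le\bar\tau$, and so $\alpha-\frac12\le x\tau^2+K\tau\le\alpha\tau/\bar\tau$. Using (9), we obtain

$$0\le2(\bar\tau-\tau)\le\bar\tau/\alpha\le(\alpha x)^{-1/2}\le1/k.$$

Therefore

$$0\le\partial_K\ln\phi_K-\frac{2\alpha}kH\Big(\frac Kk,y_k\Big)\le\frac1k,\qquad H(z,y)=\frac1{1+z}-\frac2{z+\sqrt{z^2+y}}. \tag{10}$$

We use three elementary properties of $H$:

- its partial derivatives are bounded for $z\ge0$ and $7\le y\le9$;
- it has the sign of $y/4-1-z$;
- $\partial_zH(1,8)=-1/12$.

For an integer $0\le K<L$, let $\Delta_k(K)=\ln(P_k(K+1)/P_k(K))$. Integrating (10) over $[K,K+1]$ yields

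$$\Delta_k(K)=\omega(K)+\frac{2\alpha}kH\Big(\frac Kk,y_k\Big)+O\Big(\frac\alpha{k^2}\Big),\qquad\omega(K)=\ln\frac{L-K}{L(K+1)}. \tag{11}$$

The function $\omega$ is decreasing, and $-2\ln L\le\omega(K)\le-\ln(K+1)$.

**Step 3: choosing $k$.** Fix $j$ as in the lemma, and let $k$ run from $\lceil j/2\rceil$ to $2j$. Since $\alpha/j\ge\alpha^{0.1}$ dominates $\ln L$, (11) shows that $\Delta_k(j)$ is negative at the first value of $k$ and positive at the last. By (9) and (11), consecutive values differ by $O(\alpha/j^2)$. We may therefore fix a $k$ in this range with

$$|\Delta_k(j)|=O(\alpha/j^2). \tag{12}$$

For this $k$, (11) gives $|H(j/k,y_k)|=O(j\ln\alpha/\alpha+1/j)=o(1)$. The only zero of $H(\cdot,8)$ on $[1/2,2]$ is 1, so $j/k=1+o(1)$.

**Step 4: concentration of $P_k$.** Fix $\eta\in(0,1/4)$ such that $\partial_zH\le-1/20$ whenever $|z-1|\le2\eta$ and $|y-8|\le\eta$. Put $h=\lfloor\eta k\rfloor$ and $\kappa=\alpha/k^2=o(1)$.

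For integers $0\le s\le h$, equations (11) and (12) and the monotonicity of $\omega$ give

$$\Delta_k(j+s)\le-\kappa s/10+O(\kappa),\qquad\Delta_k(j-s)\ge\kappa s/10-O(\kappa).$$

Summing these inequalities, we get

$$P_k(j\pm s)\le P_k(j)\,e^{-\kappa s^2/20+O(\kappa s)}\le2P_k(j)\,e^{-\kappa s^2/40}. \tag{13}$$

Outside this window, $P_k$ decreases away from $j$:

- For $K\ge j+h$, we have $K/k\ge1+\eta/2$, where $H$ is negative. So (10) gives $\Delta_k(K)\le\omega(K)+1/k<0$.
- For $K<j-h$, we have $K/k\le1-\eta/2$, where $H$ exceeds a positive constant. So (11) gives $\Delta_k(K)\ge\Omega(\alpha/k)-2\ln L>0$.

By (13) at $s=h$, each point outside the window has mass at most $2P_k(j)e^{-\Omega(\alpha)}$. Adding all the masses gives

$$1\le P_k(j)\big(O(\kappa^{-1/2})+2(L+1)e^{-\Omega(\alpha)}\big)=P_k(j)\cdot O(j/\sqrt\alpha).\qquad∎$$

## Appendix D. Proofs for Costly Participation

### A. Proof of Proposition 1

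Write $g=Nu$. Since $g$ is convex, vanishes at zero and is not linear, $g(2q)>2g(q)$ for some $q>0$. Choose $c$ with $g(q)<c<g(2q)/2$.

Both clients have $a_n=1/q$. The first has cost $c$. The second has cost $c$ with probability $\delta$ and cost $g(2q)$ otherwise. Then $\mathrm{OPT}=\delta(g(2q)-2c)>0$.

If the first client stays out, welfare is at most zero. If it joins, expected welfare is at most $\delta(g(2q)-2c)+(1-\delta)(g(q)-c)$, which is negative for small $\delta$. ∎

### B. Proof of Theorem 3

Choose the unit of money so that $NU=Q$. Put

$$f_n(t)=\beta_t(a_n)-C_n,\qquad X_n=\max_tf_n(t)=1/a_n-C_n.$$

By (2),

$$W(S)=\max_{t\ge0}\sum_{n\in S}f_n(t),\qquad\max_SW(S)=\max_{t\ge0}\sum_nf_n(t)^+. \tag{14}$$

**Part (i).** The platform's balance is $Q(S)$ minus the bonuses paid. Under the uniform bonus $\beta_t$, the balance is nonnegative by (2), and welfare is at least $\sum_nf_n(t)^+$.

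For the first-come bonus, let $\nu\ge0$ solve $\nu=\sum_n\mathbb E(X_n-\nu)^+$. The balance is $0$ or $\nu$. We use the threshold argument of [8]. If nobody joins with probability $z$, then each client receives the offer with probability at least $z$, independently of its own type. Expected welfare is thus at least

$$(1-z)\nu+z\sum_n\mathbb E(X_n-\nu)^+=\nu.$$

Our mechanisms therefore attain, or come arbitrarily close to,

$$V=\max\Big\{\nu,\ \sup_t\sum_n\mathbb Ef_n(t)^+\Big\}.$$

If $V=0$, then $\mathrm{OPT}=0$. Otherwise let $g_n(t)=\min\{1,f_n(t)^+/V\}$. We have $f_n(t)^+\le(X_n-V)^++Vg_n(t)$ and $\sum_n\mathbb E(X_n-V)^+\le\nu\le V$. By (14),

$$\mathrm{OPT}\le V\Big(1+\mathbb E\sup_t\sum_ng_n(t)\Big). \tag{15}$$

Each $g_n$ is continuous, starts at zero, and is first nondecreasing and then nonincreasing. Let $h_n(t)=\sup_{s\le t}g_n(s)$. The function $\sum_n\mathbb Eh_n$ increases continuously from zero to at most $N$. Split $[0,\infty)$ into at most $N$ intervals, on each of which it increases by at most 1.

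On such an interval $[t,t')$, the shape of $g_n$ gives

$$\sup_{[t,t')}g_n\le g_n(t)+h_n(t')-h_n(t).$$

Hence $Y=\sum_n\sup_{[t,t')}g_n$ is a sum of independent $[0,1]$-valued variables with $\mathbb EY\le2$. It satisfies $\mathbb Ee^{sY}\le\exp(2e^s)$ for $s>0$. Summing over the intervals and applying Jensen's inequality gives

$$\mathbb E\sup_t\sum_ng_n(t)\le\frac{\ln N+2e^s}{s}.$$

Take $e^s=\ln N/\ln\ln N$ and substitute into (15).

**Part (ii).** A client with $1/a_n=x$ has $f_n(t)=X_n-(t-x)^2/x$. For any $x,y>0$,

$$\frac{(t-x)^2}x+\frac{(t-y)^2}y\ge\frac{(x-y)^2}{x+y}\ge(\sqrt x-\sqrt y)^2. \tag{16}$$

Let $I=\lceil N\ln\ln N\rceil$. Each client independently draws a uniform type $i\in\{1,\dots,I\}$, with $1/a_n=Ni^2$ and $C_n=Ni^2-1$. Thus $X_n=1$.

A coalition of a single type has welfare $|S|$. By (14) and (16), a coalition containing two types has welfare at most $|S|-N\le0$. Discarding a participant wastes a cost of at least $N-1$, so it also leaves welfare at most zero.

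The welfare of a sequential mechanism is therefore at most 1 plus the number of later clients who share the first participant's type. Its expectation is at most $1+N/I=1+o(1)$.

The optimum is the largest number of clients of one type. Fix $\eta\in(0,1)$ and let $k=\lfloor(1-\eta)\ln N/\ln\ln N\rfloor$. A given type has at least $k$ clients with probability at least

$$\binom NkI^{-k}(1-1/I)^N\ge\Big(\frac N{kI}\Big)^k\Big(1-\frac NI\Big)\ge N^{-1+\eta-o(1)}.$$

Mallows's inequality [16] states that the probability that all multinomial counts stay below given levels is at most the product of the individual probabilities. All types therefore have fewer than $k$ clients with probability at most $(1-N^{-1+\eta-o(1)})^I=o(1)$. Since $\eta$ is arbitrary, $\mathrm{OPT}\ge(1-o(1))\ln N/\ln\ln N$.

**Part (iii).** By (14), $\mathrm{OPT}\le\sum_n\mathbb EX_n^+$. Offer the bonus $1/a_n$ only to a client that maximizes $\mathbb EX_n^+$. This mechanism is simultaneous and earns at least $\mathrm{OPT}/N$.

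For the lower bound, fix $\delta\in(0,1)$ and let $R=N+\delta^{-2}$. Client $n$ has $1/a_n=Rn^2$. With probability $\delta$ it is *cheap*, with cost $Rn^2-1$. Otherwise its cost is $Rn^2$.

A single participant yields welfare 1 if it is cheap and 0 otherwise. By (16), any larger coalition yields at most $N-R=-\delta^{-2}$. Thus $\mathrm{OPT}=1-(1-\delta)^N$.

Fix the seed of a simultaneous mechanism. If at most one client joins when cheap, expected welfare is at most $\delta$. If two clients do, both are cheap with probability $\delta^2$, so expected welfare is at most $1-\delta^2\delta^{-2}=0$. The loss is therefore at least $(1-(1-\delta)^N)/\delta$, which tends to $N$ as $\delta\to0$. ∎

## References

[1] X. Li, B. Luo, J. Huang, and Y. Luo, "Mechanism design for federated learning with non-monotonic network effects," arXiv:2601.04648, 2026.

[2] X. Li, Y. Luo, B. Luo, and J. Huang, "Social welfare maximization for federated learning with network effects," in *ACM MobiHoc*, 2024.

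[3] S. Hu, D. D. Ngo, S. Zheng, V. Smith, and Z. S. Wu, "Federated learning as a network effects game," arXiv:2302.08533, 2023.

[4] K. Donahue and J. Kleinberg, "Optimality and stability in federated learning: A game-theoretic approach," in *NeurIPS*, 2021.

[5] C. Hasan, "Stable and budget-feasible coalition formation for clustered federated learning: A hedonic potential-game approach," arXiv:2607.26788, 2026.

[6] L. Alkarmi, P.-Y. Chen, and M. Liu, "Understanding federated learning through the lens of mechanism design: The role of data heterogeneity," arXiv:2608.00364, 2026.

[7] Y. Deng, A. Karbasi, V. Mirrokni, R. Paes Leme, G. Velegkas, and S. Zuo, "Procurement auctions via approximately optimal submodular optimization," arXiv:2411.13513, 2024.

[8] E. Samuel-Cahn, "Comparison of threshold stop rules and maximum for independent nonnegative random variables," *Annals of Probability*, vol. 12, 1984.

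[9] M. Babaioff, N. Immorlica, and R. Kleinberg, "Matroids, secretary problems, and online mechanisms," in *SODA*, 2007.

[10] A. Rubinstein, "Beyond matroids: Secretary problem and prophet inequality with general constraints," in *STOC*, 2016. arXiv:1604.00357.

[11] V. Goyal, S. Humair, O. Papadigenopoulos, and A. Zeevi, "MNL-Prophet: Sequential assortment selection under uncertainty," arXiv:2308.05207, 2023.

[12] A. Z. Broder, A. Kirsch, R. Kumar, M. Mitzenmacher, E. Upfal, and S. Vassilvitskii, "The hiring problem and Lake Wobegon strategies," in *SODA*, 2008.

[13] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proceedings of the Cambridge Philosophical Society*, vol. 56, 1960.

[14] J. D. Esary, F. Proschan, and D. W. Walkup, "Association of random variables, with applications," *Annals of Mathematical Statistics*, vol. 38, 1967.

[15] Y. M. Shtarkov, "Universal sequential coding of single messages," *Problems of Information Transmission*, vol. 23, 1987.

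[16] C. L. Mallows, "An inequality involving multinomial probabilities," *Biometrika*, vol. 55, 1968.
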